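# Detecting Structural Changes in High-Dimensional Multivariate Regression under Heteroskedasticity and Autocorrelation of Unknown Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covariance-normalized tests for structural change in multivariate regression when the response dimension is proportional to the sample size and the errors form a time series. The existing Wald scans assume independent errors, and an arbitrarily small fixed autocorrelation can drive their size to one. We show that the effect of dependence on their centering is carried by a narrow band of the hat matrix, and that the entries outside this band obey a central limit theorem. This yields an affine invariant scan with a Gaussian process limit and data-driven critical values of asymptotically exact level. The errors may be nonstationary and nonlinear, their autocovariance matrices need not commute, and no long-run covariance matrix is estimated. We derive the local power, which equals that of the original scan when the errors are independent and identically distributed. The calibration remains consistent under breaks of any size. A companion criterion locates a single break consistently for general designs, down to the detection boundary.

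## 1. Introduction

Regression relationships are usually monitored with time series data, whose errors are autocorrelated and vary in scale. In fixed dimension the remedy is to normalize a Wald statistic by a consistent estimator of the long-run covariance matrix (Newey and West, 1987; Andrews, 1991). Qu and Perron (2007) treat breaks in multivariate regressions with such errors. When the number of responses is comparable to the sample size, an unstructured long-run covariance matrix cannot be estimated consistently, and this remedy is unavailable.

Consider responses $Y_j\in\mathbb R^p$ and nonrandom predictors $X_j\in\mathbb R^M$ with
$$Y_j=\beta_j^TX_j+\Sigma_p^{1/2}\breve z_j,\qquad j=1,\dots,n.$$
Here $\Sigma_p$ is an arbitrary unknown positive definite matrix, $M$ is fixed and $p/n\to\gamma\in(0,1)$. Under $H_0$, the matrix $\beta_j$ is constant. Under the alternative, $\beta_j=\beta_{(i)}$ for $B_{i-1}<j\le B_i$, where $0=B_0<\dots<B_{s+1}=n$. Interest centers on changes in a prescribed contrast $\beta_j^T\theta$, with $\theta\ne0$ fixed.

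Li (2026) introduced Wald scans for this problem and derived their null limits and local power when all entries of $\breve Z=[\breve z_1,\dots,\breve z_n]$ are i.i.d. That paper leaves two questions open. The first is how to normalize and calibrate such scans under general temporal dependence. The second is how to locate a break under a general design, since the maximizer of the scan can be wrong even without noise.

Related work falls into three groups. The first concerns covariance-normalized statistics in the proportional regime. These have been analyzed for independent observations (Pan and Zhou, 2011; Li and Xu, 2026; Song, Wen and Feng, 2026) and, through the hat matrix, for observations invariant under sign changes (Boot and Ligtenberg, 2023). The time series tests of Gupta and Seo (2023) require the number of restrictions to be of smaller order than $n$.

The second group accommodates dependence in mean problems by using Euclidean or coordinatewise distances (Wang et al., 2022; Zhang, 2025; Wang et al., 2026). These procedures are not affine invariant. We borrow from Wang et al. (2022) the idea of discarding pairs of observations that are close in time. In our setting every remaining pair still depends on the whole sample through an inverse covariance matrix, which is the main difficulty.

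The third group comes from random matrix theory. Limiting spectral distributions are known for several dependent models (Yaskov, 2014; Liu, Aue and Paul, 2015). Lahiry and Tieplova (2026) study fluctuations of resolvent bilinear forms for Gaussian data with independent coordinate series. For independent observations, Fan et al. (2026) and Ma and Misiakiewicz (2026) obtain local laws from concentration of quadratic forms, a condition that we also use. To our knowledge, no feasible limit theory exists for a Wald-type statistic with $p\asymp n$ under general temporal dependence, even at a known break date.

This paper makes three contributions.

1. We prove a central limit theorem for the off-band part of the hat matrix of a short-memory, possibly nonlinear and nonstationary, time series.
2. We use it to construct scans of asymptotically exact level and to determine their local power. This answers the first question, with no loss of local power under the model of Li (2026).
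3. We give a consistent estimator of a single break fraction under general designs, which addresses the second question.

Section 2 describes the procedures, Section 3 states the theory and Section 4 discusses its limits. The proofs are in the Appendix.

## 2. Methodology

Fix $\varepsilon\in(0,1/2)$ and let
$$\mathcal T=\{t\in[0,1]^3:\ t_2-t_1\ge\varepsilon,\ t_3-t_2\ge\varepsilon\}.$$
Write $Y=[Y_1,\dots,Y_n]$, $X=[X_1,\dots,X_n]$ and $\tilde\theta=(\theta^T,-\theta^T)^T$. Let $\mathcal X_t$ be the $2M\times n$ matrix whose $j$th column is $(X_j^T,0)^T$ if $nt_1<j\le nt_2$, is $(0,X_j^T)^T$ if $nt_2<j\le nt_3$, and is zero otherwise.

The *hat matrix* $H$ is the orthogonal projector of $\mathbb R^n$ onto the span of the rows of $X$ and $Y$. Choose a bandwidth $b=\lfloor n^\kappa\rfloor$ with $0<\kappa<1/4$. For an $n\times n$ matrix $A$, let $A^{\rm band}$ retain the entries with $|i-j|\le b$, and put $A^{\rm off}=A-A^{\rm band}$.

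**Motivation.** The Wald statistic of Li (2026) can be written as
$$V(t)=n\,h_t^THh_t/\|h_t\|^2,\qquad h_t=\mathcal X_t^T(\mathcal X_t\mathcal X_t^T)^{-1}\tilde\theta .$$
For i.i.d. errors, the projector onto the orthogonal complement of the rows of $\breve Z$ acts in bilinear forms like $(1-\gamma)I_n$. For dependent errors it acts like an unknown matrix $\bar R$ concentrated near the diagonal. This can move the center of $V(t)$ by order $n$, whereas the test uses the scale $\sqrt n$. It also changes the contrast to which the statistic responds. We remove the first effect by deleting the band of $H$, and the second by using that band as a weight matrix.

**Proposed Methodology.** Define
$$\widehat R=(I_n-H)^{\rm band},\qquad \hat u_t=\sqrt n\,\mathcal X_t^T(\mathcal X_t\widehat R\mathcal X_t^T)^{-1}\tilde\theta .$$
Split $\{1,\dots,n\}$ into consecutive blocks $\mathcal J_1,\mathcal J_2,\dots$ of length $b$, the last possibly shorter, and set
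$$\hat A_{kl}(t)=\sum_{i\in\mathcal J_k,\,j\in\mathcal J_l}\hat u_{ti}\hat u_{tj}H_{ij},\qquad \widehat{\mathcal C}(t,t')=2n\sum_{|k-l|\ge2}\hat A_{kl}(t)\hat A_{kl}(t').$$
For a fixed compact scanning set $\mathcal A\subset\mathcal T$, the proposed statistics are
$$D(t)=\frac{\sqrt n\,\hat u_t^TH^{\rm off}\hat u_t}{\widehat{\mathcal C}(t,t)^{1/2}},\qquad \mathcal V=\sup_{t\in\mathcal A}D(t).$$
The single-break, multiple-break and discretized scanning sets of Li (2026) are all admissible.

**Critical values.** Draw independent standard normal variables $g_{kl}$ and form
$$\widehat{\mathbb G}(t)=2\sqrt n\,\widehat{\mathcal C}(t,t)^{-1/2}\sum_{l\ge k+2}g_{kl}\hat A_{kl}(t).$$
Let $\hat q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\sup_{\mathcal A}\widehat{\mathbb G}$ given the data, where $\alpha\in(0,1)$. We reject $H_0$ when $\mathcal V>\hat q_{1-\alpha}$.

**Remark 2.1.** The responses enter only through $H$. The procedure is therefore unchanged when $Y$ is replaced by $AY+\beta^TX$ with $A$ nonsingular.

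## 3. Asymptotic Theory

We impose the following conditions, in which all constants are independent of $n$.

**C1** *Short memory.* There is a matrix $Z=[z_1,\dots,z_n]$ with $m$-dependent columns, $1\le m=n^{o(1)}$, such that $\|\breve Z-Z\|=O_p(n^{-1})$.

**C2** *Moment condition.* We have $\mathbb Ez_j=0$. For every $q\ge2$, all $i,j$, all matrices $A$ and all unit vectors $x\in\mathbb R^p$, $u\in\mathbb R^n$,
$$\|x^Tz_j\|_{L^q}\le C_q,\qquad \|z_i^TAz_j-\mathbb Ez_i^TAz_j\|_{L^q}\le C_q\|A\|_F,\qquad c\le\operatorname{Var}(x^TZu)\le C.$$

**C3** *High-dimensional regime.* $M$ and $s$ are fixed, and $p/n\to\gamma\in(0,1)$.

**C4** *Regular design.* The entries of $X$ are bounded, and $\lambda_{\min}(n^{-1}\mathcal X_t\mathcal X_t^T)\ge c$ on $\mathcal T$ for large $n$.

Appendix E verifies C1 and C2 for the following models.

**Example 1 (time-varying filters).** Let $\breve z_j=\sum_{k\le j}\Psi_{jk}w_k$, where the possibly rectangular matrices satisfy $\|\Psi_{jk}\|\le Ce^{-c(j-k)}$. Assume the lower variance bound of C2 for $\breve Z$. The coordinate series of $(w_k)$ are independent and centered, with uniformly bounded moments of each order. Each is driven by its own independent shocks, and its value at time $k$ is within $Ce^{-cr}$ in $L^2$ of its conditional expectation given the shocks at times $k-r,\dots,k$. This includes uniformly stable and invertible VARMA processes with noncommuting coefficients, driven by i.i.d. or Gaussian EGARCH innovations.

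**Example 2 (nonlinear autoregression).** Let $y_j=f_j(y_{j-1})+g_j$, with $y_0$ fixed and $g_j$ i.i.d. $N(0,I_p)$. The maps $f_j:\mathbb R^p\to\mathbb R^p$ are continuously differentiable and $\lambda$-Lipschitz for a fixed $\lambda<1$, and otherwise arbitrary. Take $\breve z_j=y_j-\mathbb Ey_j$.

Either model may be multiplied by an independent common volatility process with values in $[c,C]$ and arbitrary dynamics. The conditions then hold given the volatility.

### 3.1. Asymptotic Null Distribution

Let $G=(ZZ^T+n^{-1}I_p)^{-1}$ and $\bar G=\mathbb EG$. Define the deterministic quantities
$$\bar R=(I_n+\mathbb EZ^T\bar GZ)^{-1},\qquad \Omega=n^{-1}\mathbb EZ\bar RZ^T,\qquad \Phi(u,v)=\mathbb E(Z\bar Ru)(Z\bar Rv)^T,$$
$$\tau(u,v;u',v')=n\,\mathbb E\operatorname{tr}\{G\,\Phi(v,v')\,G\,\Phi(u',u)\}.$$
A deterministic vector $u\in\mathbb R^n$ is called *regular* if $\|u\|_\infty\le Cn^{-1/2}$. Let $\breve R$ be the projector onto the orthogonal complement of the rows of $\breve Z$.

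**Theorem 3.1.** *Suppose that C1–C3 hold.*

*(a) The eigenvalues of $\bar R$ and $\Omega$ are bounded away from zero and infinity, $\|n\bar G-\Omega^{-1}\|\to0$, and $n^{-1}\operatorname{tr}\bar R\to1-\gamma$. For deterministic unit vectors $u,v$ and every $\eta>0$, we have $u^T(\breve R-\bar R)v=O_p(n^{\eta-1/2})$.*

*(b) For fixed $k$ and regular vectors $u_l,v_l$, the vector $(\sqrt n\,u_l^T\breve R^{\rm off}v_l)_{l\le k}$ is at vanishing bounded Lipschitz distance from the centered Gaussian law with covariances*
$$\tau_{ll'}=\tau(u_l,v_l;u_{l'},v_{l'})+\tau(u_l,v_l;v_{l'},u_{l'}).$$

**Remark 3.1.** Part (a) shows that a correction is necessary. Take $X_j\equiv1$, and let the coordinates be independent Gaussian MA(1) series with unit variance and lag-one correlation $\phi\in(0,1/2)$. Then $\bar R=(I+gT)^{-1}$, where $T$ is their correlation matrix and $g=\operatorname{tr}\bar G\asymp1$. Since $h_t$ is piecewise constant, $\|Th_t-(1+2\phi)h_t\|=o(\|h_t\|)$. Under $H_0$,
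$$I-H=\breve R-\breve R\mathbf 1\mathbf 1^T\breve R/(\mathbf 1^T\breve R\mathbf 1),\qquad h_t^T\mathbf 1=0.$$
Hence $V(t)/n=1-(1+g+2g\phi)^{-1}+o_p(1)$. On the other hand, Jensen's inequality applied to $n^{-1}\operatorname{tr}\bar R$ gives $p/n\le1-(1+g)^{-1}+o(1)$. Thus $V(t)-p\ge cn$ with probability tending to one, and the scans calibrated for independent errors have size tending to one.

Define
$$u_t=\sqrt n\,\mathcal X_t^T(\mathcal X_t\bar R\mathcal X_t^T)^{-1}\tilde\theta,\qquad \mathcal C_n(t,t')=2\tau(u_t,u_t;u_{t'},u_{t'}).$$
Let $\mathcal K_n$ be the correlation kernel of $\mathcal C_n$, and let $\mathbb G_n$ be a centered Gaussian process with covariance $\mathcal K_n$.

**Theorem 3.2.** *Suppose that C1–C4 hold.*

*(a) Under $H_0$ and under every sequence of alternatives, $\sup_{t,t'}|\widehat{\mathcal C}(t,t')-\mathcal C_n(t,t')|=O_p(n^{-c})$ for some $c>0$.*

*(b) Under $H_0$, along any subsequence on which $\mathcal K_n$ converges uniformly to a kernel $\mathcal K$, the process $D$ converges weakly in $\ell^\infty(\mathcal T)$ to a continuous centered Gaussian process with covariance $\mathcal K$.*

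*(c) Under $H_0$, whether or not $\mathcal K_n$ converges,*
$$\sup_x\Big|\mathbb P(\mathcal V\le x)-\mathbb P\Big(\sup_{\mathcal A}\mathbb G_n\le x\Big)\Big|\to0,\qquad \mathbb P(\mathcal V>\hat q_{1-\alpha})\to\alpha .$$

Conventional long-run variance estimators are inflated by breaks, which can destroy power (Vogelsang, 1999). Part (a) excludes this effect. The reason is that breaks of any size change the projector $H$ only by a matrix of bounded rank and norm.

### 3.2. Asymptotic Power

Put $\Delta_i=\Sigma_p^{-1/2}(\beta_{(i+1)}-\beta_{(i)})^T$ and $\Delta=[\Delta_1,\dots,\Delta_s]$. Define the drift
$$\mathcal S_n(t)=\frac{\sqrt n\,\mu_t^T\Omega^{-1}\mu_t}{\mathcal C_n(t,t)^{1/2}},\qquad \mu_t=n^{-1/2}\,\Sigma_p^{-1/2}\sum_{j=1}^n(\beta_j-\beta_{(1)})^TX_j\,(\bar Ru_t)_j .$$

**Theorem 3.3.** *Suppose that C1–C4 hold and $\sqrt n\|\Delta\|^2=O(1)$. Let $q_{n,1-\alpha}$ be the $(1-\alpha)$-quantile of $\sup_{\mathcal A}\mathbb G_n$. Then*
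$$\mathbb P(\mathcal V>\hat q_{1-\alpha})-\mathbb P\Big(\sup_{t\in\mathcal A}\{\mathbb G_n(t)+\mathcal S_n(t)\}>q_{n,1-\alpha}\Big)\to0 .$$

We say that $t$ *isolates* the $i$th break if its two segments lie in regimes $i$ and $i+1$, respectively. For such $t$,
$$\mu_t=-\Delta_i\theta+O(n^{-1/2}\|\Delta\|).\tag{3.1}$$
The drift is then governed by a Mahalanobis norm of the change in the prescribed contrast.

**Remark 3.2.** For i.i.d. entries with unit variance, $\bar R$ and $\Omega$ are $1-\gamma+o(1)$ times the identity, so $u_t\propto h_t$. The Marčenko–Pastur law, the smallest eigenvalue limit of Bai and Yin (1993) and (C.1) below give $n\mathbb E\operatorname{tr}G^2\to\gamma/(1-\gamma)^3$. Hence
$$\mathcal C_n(t,t')=\{2\gamma(1-\gamma)+o(1)\}(u_t^Tu_{t'})^2 .$$
Both $\mathcal K_n$ and $\mathcal S_n$ then reduce to the kernel and scaled drift in Li (2026). Robustness therefore costs no local power in that model.

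**Theorem 3.4.** *Suppose that C1–C4 hold and that, for each $n$, some $t\in\mathcal A$ isolates the $i$th break. If $\sqrt n\|\Delta_i\theta\|^2/(1+\|\Delta\|^2)\to\infty$, then $\mathbb P(\mathcal V>\hat q_{1-\alpha})\to1$.*

For a single change in mean, the condition is $\sqrt n\|\Delta\|^2\to\infty$, with no upper bound on the signal. This is necessary for uniform consistency even with i.i.d. Gaussian errors, known covariance and known date (Ingster and Suslina, 2003).

### 3.3. Change-Point Localization

For localization we use all $2M$ rows of $\mathcal X_t$. With $t=(0,r,1)$, let $\hat r$ maximize
$$\mathcal P(r)=\operatorname{tr}\{(\mathcal X_t\widehat R\mathcal X_t^T)^{-1}\mathcal X_tH^{\rm off}\mathcal X_t^T\},\qquad r\in[\varepsilon,1-\varepsilon].$$
This is a band-corrected form of Pillai's trace.

**Theorem 3.5.** *Suppose that C1–C3 hold, that C4 holds for every trimming parameter, and that $s=1$ with $B_1/n\in[\varepsilon,1-\varepsilon]$. If $\sqrt n\|\Delta\|^2\to\infty$, then $\hat r-B_1/n\to0$ in probability.*

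## 4. Discussion

Covariance normalization remains usable under heteroskedasticity and autocorrelation when $p/n\to\gamma\in(0,1)$, although the long-run covariance matrix cannot be estimated. The band of the hat matrix supplies the centering and the weights, and the remaining entries supply the statistic and its variance.

The theory requires moments of all orders and memory that decays faster than every power. Condition C2 excludes a strong common volatility driven by the errors themselves. Theorem 3.5 gives consistency but no limit distribution. The results are asymptotic, and we have not studied finite-sample performance or the practical choice of $b$.

## Appendix A. Mathematical Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For symmetric matrices, $A\asymp A'$ means $cA'\preceq A\preceq CA'$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $f\prec a$, or $f=O_\prec(a)$, if $|f|\le n^\eta a$ w.o.p. for every $\eta>0$. Such bounds are uniform in indices and in deterministic test vectors and matrices, so they hold simultaneously over polynomially many choices. If $a\ge n^{-C}$ is deterministic and every moment of $f$ is polynomially bounded, then $f\prec a$ is equivalent to $\|f\|_{L^q}\le n^{o(1)}a$ for all $q$. This applies whenever we take expectations below.

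For $\rho\in[n^{-1},n]$ and $I\subset\{1,\dots,n\}$, let $Z_I$ consist of the columns in $I$, and put
$$G_I=\Big(\sum_{j\notin I}z_jz_j^T+\rho I_p\Big)^{-1},\qquad G=G_\emptyset,\qquad R=I_n-Z^TGZ=(I_n+Z^TZ/\rho)^{-1}.$$
Set $\bar G=\mathbb EG$, $\bar W=\mathbb EZ^T\bar GZ$ and $\bar R=(I_n+\bar W)^{-1}$. The main text uses $\rho=n^{-1}$. With $W=Z_I^TG_IZ_I$, the Woodbury identity gives
$$R_{II}=(1+W)^{-1},\qquad GZ_I=G_IZ_IR_{II},\qquad G_I-G=G_IZ_IR_{II}Z_I^TG_I.\tag{A.1}$$
By C1 and C2,
$$\|\mathbb Ez_iz_j^T\|\le C,\qquad \bar W\asymp(\operatorname{tr}\bar G)I_n,\qquad \bar W_{ij}=0\ \text{ if }|i-j|>m.\tag{A.2}$$
Groups of columns whose index sets are at mutual distances exceeding $m$ are independent.

## Appendix B. Technical Lemmas

We use the matrix Chernoff inequality (Tropp, 2012). Consider a sum of independent positive semidefinite matrices of order at most $p$ and norm at most $a$, whose mean has extreme eigenvalues $\mu_-$ and $\mu_+$. Then
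$$\mathbb P(\lambda_{\min}\le\mu_-/2)\le pe^{-\mu_-/(8a)},\qquad \mathbb P(\lambda_{\max}\ge x)\le p(e\mu_+/x)^{x/a}\quad(x\ge e\mu_+).$$
By C2, $\|z_j\|^2\prec n$. Truncating, and applying the second bound to each residue class modulo $m+1$, gives $\|Z\|^2\prec n$.

**Lemma B.1.** *Let $f$ be a function of $Z$, and let $f_j$ be a function of the columns outside $[j,j+m]$, all with polynomially bounded moments. If $f-f_j\prec a$ for all $j$, then $f-\mathbb Ef\prec\sqrt n\,a$.*

*Proof.* Write $\mathbb E_j=\mathbb E(\cdot\mid z_1,\dots,z_j)$. The columns after $j+m$ are independent of the first $j$ columns, so $\mathbb E_jf_j=\mathbb E_{j-1}f_j$. Thus $f-\mathbb Ef=\sum_j(\mathbb E_j-\mathbb E_{j-1})(f-f_j)$. Burkholder's inequality bounds its $L^q$ norm by $C_q(\sum_j\|f-f_j\|_{L^q}^2)^{1/2}$. ∎

### B.1. A local expansion

We remove windows of columns, as is done for correlated Wigner matrices by Ajanki, Erdős and Krüger (2019). We localize inverses by polynomials, as in Demko, Moss and Smith (1984). Fix $\delta\in(0,1/100)$ and assume for now that
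$$\|G_I\|\le n^{\delta-1}\quad\text{w.o.p., for each } I \text{ with } |I|\le\sqrt n.\tag{B.1}$$
Since $\|G_I-G\|_*\le|I|\|G_I\|$, Lemma B.1 gives
$$\operatorname{tr}\{(G_I-\bar G)A\}\prec n^{\delta-1/2}\|A\|.\tag{B.2}$$

Put $\Lambda=n^{2\delta}$, $d=\lceil n^{3\delta}\rceil$, $\ell=(d+2)m$ and
$$\pi(x)=\frac1{1+\Lambda}\sum_{r=0}^d\Big(\frac{\Lambda-x}{1+\Lambda}\Big)^r .$$
On $[-1/2,\Lambda]$ we have $0\le\pi\le2$ and $|\pi(x)-(1+x)^{-1}|\le2e^{-n^\delta/4}$. By (A.2) and (B.1), the spectrum of $\bar W$ lies in $[0,\Lambda]$. Hence $\pi(\bar W)$ has bandwidth $dm$, and $\|\pi(\bar W)-\bar R\|\le2e^{-n^\delta/4}$.

Take a bounded number of indices, called *positions*. Let $I$ consist of all indices within $10\ell$ of a position, so that $|I|\le n^{4\delta}$. An index is *deep* if its distance from $\{1,\dots,n\}\setminus I$ exceeds $2m$. Let $\mathcal F$ be generated by all columns that are not deep, including those outside $I$. For $a,a'\in I$, define
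$$W^\circ_{aa'}=\begin{cases}\bar W_{aa'}&\text{if $a$ or $a'$ is deep},\\ W_{aa'}&\text{otherwise},\end{cases}\qquad \xi=W-W^\circ,\qquad N=\pi(W^\circ)1_{\mathcal E},$$
where $\mathcal E$ is the event that the spectrum of $W^\circ$ lies in $[-1/2,\Lambda]$.

**Lemma B.2.** *Assume (B.1).*

*(a) $N$ is $\mathcal F$-measurable and $\|N\|\le2$. If $a$ is within $3\ell$ of a position, then row $a$ of $N$ equals $1_{\mathcal E}$ times row $a$ of $\pi(\bar W)$.*

*(b) We have $\xi_{aa'}\prec n^{\delta-1/2}$, the event $\mathcal E$ holds w.o.p., and $\|R_{II}-N\|\prec n^{5\delta-1/2}$. For every fixed $r_0$,*
$$R_{II}=\sum_{r<r_0}(-N\xi)^rN+O_\prec(n^{-r_0/4}).\tag{B.3}$$

*(c) $R_{ij}-\bar R_{ij}\prec n^{5\delta-1/2}$ for all $i,j$, and $\operatorname{tr}\bar G\le C$.*

*Proof.* (a) The matrix $W^\circ$ is $\mathcal F$-measurable, and its deep rows coincide with those of the $m$-banded matrix $\bar W$. Row $a$ of $(W^\circ)^r$, for $r\le d$, involves only deep rows.

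(b) By symmetry we may assume that $a$ is deep. If $|a-a'|>m$, then $z_a$ is independent of $(G_I,z_{a'})$, and
$$\xi_{aa'}=z_a^TG_Iz_{a'}\prec\|G_Iz_{a'}\|\prec n^{\delta-1/2}.$$
If $|a-a'|\le m$, then $(z_a,z_{a'})$ is independent of $G_I$. By C2,
$$\xi_{aa'}=\operatorname{tr}\{(G_I-\bar G)\mathbb Ez_{a'}z_a^T\}+O_\prec(\|G_I\|_F),$$
and (B.2) gives the same bound. Consequently $\|\xi\|\prec n^{5\delta-1/2}$. Since $W\succeq0$ and $\|W\|\prec n^\delta$, the event $\mathcal E$ holds w.o.p. The Neumann series of $(1+W^\circ+\xi)^{-1}$ gives the remaining claims.

(c) For the first claim, take the positions $i,j$. Together with $\operatorname{tr}R\ge n-p$ and (A.2), it yields $1-p/n\le(1+c\operatorname{tr}\bar G)^{-1}+o(1)$. ∎

### B.2. The smallest eigenvalue

**Lemma B.3.** *For $|I|\le\sqrt n$, we have $\{\lambda_{\min}(\sum_{j\notin I}z_jz_j^T)\}^{-1}\prec n^{-1}$.*

*Proof.* Let $n_1=\lceil(n+p)/2\rceil$. Apply the preceding results to the first $n_1$ columns with $\rho=n_1^{1-\delta}$, for which (B.1) is automatic. Put $A_1=\sum_{j\le n_1,\,j\notin I}z_jz_j^T$. Lemma B.2(c) and (B.2) give $\operatorname{tr}(A_1+\rho I_p)^{-1}\le C$ w.o.p. Therefore the spectral projector $P$ of $A_1$ for $[0,\rho]$ has rank at most $2C\rho$.

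Select at least $cn/m$ indices in $(n_1+m,n]\setminus I$ at mutual distances exceeding $m$, and let $A_2$ be the corresponding sum of $z_jz_j^T$. These columns are independent of one another and of $A_1$. Given $A_1$, we have $\|Pz_j\|^2\prec n^{1-\delta}$. By C2 and the Cauchy–Schwarz inequality, the matrices
$$Pz_jz_j^TP\,1\{\|Pz_j\|^2\le n^{1-\delta/2}\}$$
have conditional means $\succeq cP$. The Chernoff bound on the range of $P$ gives $PA_2P\succeq(cn/m)P$ w.o.p.

Let $x$ be a unit vector. If $\|x-Px\|\ge n^{-\delta}$, then $x^TA_1x\ge cn^{1-3\delta}$. Otherwise, w.o.p. and simultaneously for all such $x$,
$$\|A_2^{1/2}x\|\ge\tfrac12(cn/m)^{1/2}-n^{-\delta}\|Z\|\ge n^{1/2-\delta}.$$
Since $\delta$ is arbitrarily small, the lemma follows. ∎

From now on $\rho=n^{-1}$. By Lemma B.3, (B.1) holds for every $\delta$. Thus, for $|I|\le\sqrt n$ and all $\eta,D>0$,
$$\|G_I\|\prec n^{-1},\qquad \|R_{II}^{-1}\|\prec1,\qquad R_{ij}-\bar R_{ij}\prec n^{-1/2},\tag{B.4}$$
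$$\bar R\asymp I_n,\qquad \bar R_{ij}=O(n^{-D})\ \text{ if }|i-j|>n^\eta.\tag{B.5}$$

## Appendix C. Proof of Theorem 3.1

### C.1. Moments of distant entries

The gain from isolated indices in the next lemma is the fluctuation averaging mechanism of Bloemendal et al. (2014). Fan et al. (2026) use tensor contractions for a related purpose with independent columns.

Join two positions if they differ by at most $10\ell$, and call the connected components *clusters*. Repeated values count as separate positions. Let $\nu$ be the number of *singletons*, that is, clusters with one element. Put
$$\psi_i=Z\pi(\bar W)e_i,\qquad \Phi_{ii'}=\mathbb E\psi_i\psi_{i'}^T,\qquad \chi(i,j;i',j')=\mathbb E\operatorname{tr}(G\Phi_{jj'}G\Phi_{i'i}).$$
Then $\|\Phi_{ii'}\|\le C$, and $\Phi_{ii'}=0$ when $|i-i'|>2\ell$. By (B.4), Lemma B.1 and $\|G_I-G\|_*\prec|I|/n$,
$$\chi(i,j;i',j')\prec n^{-1},\qquad \operatorname{tr}(G_I\Phi_{jj'}G_I\Phi_{i'i})-\chi(i,j;i',j')\prec n^{-3/2}.\tag{C.1}$$
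In factors $n^{C\delta}$ below, $C$ may depend on $k$ but not on $\delta$.

**Lemma C.1.** *Fix $k$. In (a) and (b), the positions are $i_1,j_1,\dots,i_k,j_k$, with $|i_l-j_l|>10\ell$.*

*(a) $\mathbb E\prod_lR_{i_lj_l}=O(n^{-(k+\nu)/2+C\delta})$.*

*(b) If no cluster has more than two elements, then*
$$\mathbb E\prod_lR_{i_lj_l}=\mathfrak m+O(n^{-(k+\nu)/2-1/4+C\delta}).$$
*If, using the symmetry of $R$, the factors split into pairs $R_{ij}R_{i'j'}$ for which $\{i,i'\}$ and $\{j,j'\}$ are clusters, then $\mathfrak m$ is the product of the corresponding $\chi(i,j;i',j')$. Otherwise $\mathfrak m=0$.*

*(c) For arbitrary positions $j_1,\dots,j_k$ and a unit vector $x$, we have $\mathbb E\prod_l\sqrt n\,x^TGz_{j_l}=O(n^{-(k+\nu)/2+C\delta})$.*

*Proof.* (a) Insert (B.3) with $r_0=8k+4$. The remainders contribute $O(n^{-2k})$, and the terms with $r=0$ vanish by Lemma B.2(a). What remains is a sum of $O(n^{C\delta})$ monomials, each a product of $k$ chains
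$$\pm N_{ia_1}\xi_{a_1a_1'}N_{a_1'a_2}\xi_{a_2a_2'}\cdots\xi_{a_ra_r'}N_{a_r'j},\qquad r\ge1 .$$
Call the two index places of a factor $\xi$ its *slots*. The first and last slots of a chain are *end slots*. In a nonzero monomial their indices lie within $dm$ of the respective positions. The other slots are attached in pairs to the inner factors $N$, which we call *joints*. A monomial with $h$ joints has $k+h$ factors $\xi$, so it is $O_\prec(n^{-(k+h)/2+C\delta})$.

Let $a$ be the index in the end slot of a singleton. Suppose that no other slot carries an index within $m$ of $a$. Then the monomial is linear in $z_a$, with a coefficient that depends only on $\mathcal F$ and on columns at distance more than $m$ from $a$. Its mean is zero.

Otherwise some slot carries such an index. It must belong to a joint, because the other end slots are too far away. By Lemma B.2(a), both indices of that joint lie within $2\ell$ of the singleton. Distinct singletons thus require distinct joints, and only monomials with $h\ge\nu$ contribute. This proves (a).

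(b) Monomials with $h>\nu$ are absorbed by the error term. If $h=\nu$, each joint belongs to exactly one singleton. The slots then form one group for each cluster, with three slots for a singleton and two for a pair. The columns in different groups are independent of one another and of $\mathcal F$.

Put $y_a=G_I^{1/2}z_a$. A factor $\xi_{aa'}$ linking two groups equals $y_a^Ty_{a'}$. A factor can lie inside one group only for a singleton, since $|i_l-j_l|>10\ell$. The conditional mean of the product of all factors $\xi$ is therefore a full contraction of tensors, one for each group, with no tensor contracted against itself. By repeated use of the Cauchy–Schwarz inequality, it is at most the product of their Frobenius norms. The possible tensors satisfy
$$\|\mathbb E(y_a\otimes y_{a'}\mid\mathcal F)\|_F\le C\sqrt p\,\|G_I\|\prec n^{-1/2},$$
$$\|\mathbb E(y_a\otimes y_{a'}\otimes y_{a''}\mid\mathcal F)\|_F\le C\sqrt p\,\|G_I\|^{3/2}\prec n^{-1},$$
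$$\|\mathbb E(\xi_{aa'}y_{a''}\mid\mathcal F)\|\le C\|G_I\|^{1/2}\,\mathbb E(\xi_{aa'}^2\mid\mathcal F)^{1/2}\prec n^{\delta-1}.$$
For the second line, note that C2 gives $|\mathbb E(x^Tz_{a''})(z_a^TAz_{a'})|\le C\|x\|\|A\|_F$. Hence each of the $p$ slices of $\mathbb E\,z_a\otimes z_{a'}\otimes z_{a''}$ has bounded Frobenius norm.

There are $\nu$ singletons and $k-\nu/2$ pairs. The monomial therefore has mean $O(n^{-(k+\nu)/2-\nu/4+C\delta})$, which proves (b) when $\nu\ge1$.

If $\nu=0$, the monomials with $h=0$ sum to $(-1)^k1_{\mathcal E}\prod_l\psi_{i_l}^TG_I\psi_{j_l}$. Regard clusters as vertices and factors as edges. The resulting graph is a union of cycles of length at least two. Given $\mathcal F$, a cycle of length $r$ contributes the trace of a product of $r$ matrices of the form $G_I\Phi_{ii'}$, which is $O_\prec(n^{1-r})$. For $r\ge3$ this is $O_\prec(n^{-r/2-1/2})$, so the product is absorbed by the error term. If all cycles have length two, (C.1) gives $\mathfrak m$.

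(c) By (A.1), $\sqrt n\,x^TGz_j=\zeta^TR_{II}e_j$, where $\zeta=\sqrt nZ_I^TG_Ix$. The chains are now $\pm\zeta_{a_0}N_{a_0a_1}\xi_{a_1a_1'}\cdots N_{a_r'j}$, with $r\ge0$. Treat $\zeta_{a_0}$ as a factor with one slot, and every $N$ except the last as a joint. As in (a), each singleton requires its own joint within distance $2\ell$.

If $a_0$ is deep, then $\zeta_{a_0}\prec n^{-1/2}$, and the chain has one more small factor than it has joints. If $a_0$ is not deep, we only have $\zeta_{a_0}\prec1$. In that case $r\ge1$, and the joint $N_{a_0a_1}$ serves no singleton. Every contributing monomial thus has at least $k+\nu$ factors of size $O_\prec(n^{\delta-1/2})$. ∎

### C.2. Isotropic bounds and deterministic equivalents

**Lemma C.2.** *For deterministic unit vectors $u,v\in\mathbb R^n$ and $x,y\in\mathbb R^p$,*
$$u^TR^{\rm off}v\prec n^{-1/2},\quad u^T(R-\bar R)v\prec n^{-1/2},\quad x^TGZu\prec n^{-1},\quad x^T(G-\bar G)y\prec n^{-3/2}.$$

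*Proof.* Take $k$ even and $\delta$ so small that $10\ell<b$. Expand $\mathbb E(u^TR^{\rm off}v)^k$ and fix the partition of the positions into clusters. Summing the absolute weights over a singleton gives at most $\sqrt n$. A larger cluster has $O(n^{C\delta})$ patterns of relative offsets, and for each pattern the sum is at most one by the Cauchy–Schwarz inequality. Lemma C.1(a) thus gives
$$\mathbb E(u^TR^{\rm off}v)^k=O(n^{-k/2+C\delta}).$$
Since $\delta$ is arbitrarily small, the first bound follows. The third follows in the same way from Lemma C.1(c).

By (B.4), $u^T(R-\bar R)^{\rm band}v\prec bn^{-1/2}$. Combining this with the first bound and (B.5), for an arbitrarily small bandwidth exponent, proves the second.

Finally, (A.1) gives $x^T(G_I-G)y=x^TGZ_IR_{II}^{-1}Z_I^TGy\prec|I|n^{-2}$. Lemma B.1 now gives the fourth. ∎

**Lemma C.3.** *We have $\Omega\asymp I_p$, $\|n\bar G-\Omega^{-1}\|\to0$, and*
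$$|\tau(u,v;u',v')|\le C\|u\|\|v\|\|u'\|\|v'\|,\qquad \tau(u,u;u,u)\ge c\|u\|^4.\tag{C.2}$$

*Proof.* By C2 and (B.5), $\Omega\asymp I_p$, $\|\Phi(u,v)\|\le C\|u\|\|v\|$ and $\Phi(u,u)\succeq c\|u\|^2I_p$.

Take a single position $j$ and unit vectors $x,y$. By (A.1) and Lemma C.2, $\|Z_I^TG_Ix\|=\|R_{II}^{-1}Z_I^TGx\|\prec n^{2\delta-1}$. With Lemma B.2, this gives
$$x^TGz_j=x^TG_I\psi_j+O_\prec(n^{7\delta-3/2}),\qquad \|(G_I-G)x\|\prec n^{2\delta-3/2}.$$
The pair $(\psi_j,z_j)$ is independent of $G_I$. Hence, uniformly in $j,x,y$,
$$\mathbb E\,x^TGz_jz_j^Ty=x^T\bar G(\mathbb E\psi_jz_j^T)y+o(n^{-1}),\qquad \mathbb E(x^TGz_j)^2\ge c\,\mathbb E\|Gx\|^2-o(n^{-2}).$$
Sum the first relation over $j$ and use $GZZ^T=I_p-n^{-1}G$. This gives $\|n\bar G\Omega-I_p\|\to0$.

Sum the second relation and use $GZZ^TG\preceq G$. This gives $\|\mathbb EG^2\|\le Cn^{-2}$. Since also $\mathbb EG^2\succeq\bar G^2$, we obtain $n\mathbb E\operatorname{tr}G^2\asymp1$, and (C.2) follows. ∎

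### C.3. Gaussian fluctuations

**Lemma C.4.** *For fixed $k$, uniformly over regular vectors,*
$$\mathbb E\prod_{l=1}^k\sqrt n\,u_l^TR^{\rm off}v_l=\sum_{\text{pairings of }\{1,\dots,k\}}\ \prod_{\{l,l'\}}\tau_{ll'}+O(n^{-1/5}).$$

*Proof.* After expansion, each tuple of positions has weight $O(n^{-k/2})$. There are $O(n^{k'+C\delta})$ tuples with $k'$ clusters. If some cluster has at least three elements, then $k'\le k+(\nu-1)/2$. By Lemma C.1(a), these tuples contribute $O(n^{-1/2+C\delta})$. Otherwise $k'=k+\nu/2$, and the errors in Lemma C.1(b) contribute $O(n^{-1/4+C\delta})$.

The terms $\mathfrak m$ give a sum over pairings, with two orientations for each pair. The indices are restricted by $|i_l-j_l|>b$ and by the separation of the clusters. Since $\chi(i,j;i',j')$ vanishes unless $|i-i'|,|j-j'|\le2\ell$, lifting the restrictions adds $O(bn^{k-1+C\delta})$ nonzero terms. By (C.1), their total is $O(bn^{-1+C\delta})$. The unrestricted sum factorizes, and
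$$n\sum_{i,j,i',j'}u_iv_ju'_{i'}v'_{j'}\,\chi(i,j;i',j')=\tau(u,v;u',v')+O(n^{-1}).\tag{C.3}$$
Choosing $\delta$ small completes the proof. ∎

**Lemma C.5.** *Let $u_t,v_t$, $t\in\mathcal T$, be uniformly regular families that take polynomially many values and satisfy*
$$\|u_t-u_{t'}\|^2+\|v_t-v_{t'}\|^2\le C(\|t-t'\|+n^{-1}).$$
*Then $S(t)=\sqrt n\,u_t^TR^{\rm off}v_t$ is asymptotically equicontinuous, and $\sup_t|S(t)|=O_p(1)$.*

*Proof.* Bilinearity, Lemma C.4 and (C.2) give
$$\mathbb E|S(t)-S(t')|^8\le C(\|t-t'\|+n^{-1/20})^4.$$
For $2^{-r}\ge n^{-1/20}$, take a maximal $2^{-r}$-separated subset of $\mathcal T$. There are $O(8^r)$ pairs at distance $O(2^{-r})$ within this net or between it and the preceding one. The largest increment over these pairs has $L^8$ norm $O(2^{-r/8})$, which is summable in $r$. By Lemma C.2, the increment from any $t$ to the finest net is $O_\prec(n^{-1/40})$, uniformly in $t$. Chaining gives equicontinuity. Boundedness follows because $\mathbb ES(t)^2\le C$. ∎

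For an $n\times n$ matrix $A$, define
$$\hat\tau_A(u,v;u',v')=n\sum_{|k-l|\ge2}(D_u^TAD_v)_{kl}\,(D_{u'}^TAD_{v'})_{kl},$$
where the $k$th column of $D_u$ equals $u$ on $\mathcal J_k$ and zero elsewhere. For regular $u$, $\|D_u\|^2\le Cb/n$. Deleting three diagonals multiplies a spectral norm by at most four. Hence, for regular vectors and $\|A\|,\|A'\|\le1$,
$$|\hat\tau_A-\hat\tau_{A'}|\le Cb^2n^{-1}\|A-A'\|_*.\tag{C.4}$$

**Lemma C.6.** *For regular vectors, $\hat\tau_R-\tau\prec b^{-1}+b^2n^{-1/2}$.*

*Proof.* Setting $m+1$ columns of $Z$ to zero changes $R$ by a matrix of rank at most $2(m+1)$ and norm at most one. Thus (C.4) and Lemma B.1 give $\hat\tau_R-\mathbb E\hat\tau_R\prec b^2n^{-1/2}$.

The mean is a sum of terms $\mathbb ER_{ij}R_{i'j'}$ with weights $O(n^{-1})$, where $i,i'\in\mathcal J_k$ and $j,j'\in\mathcal J_l$. There are $O(n^2b^2)$ quadruples with $\nu\ge2$. For these $\chi=0$, and by Lemma C.1(a) they contribute $O(b^2n^{-1+C\delta})$. The other $O(n^{2+C\delta})$ quadruples have $\nu=0$. By Lemma C.1(b), replacing their means by $\chi$ costs $O(n^{-1/4+C\delta})$ in total.

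The resulting sum differs from (C.3) by the quadruples that straddle a block boundary or lie in equal or adjacent blocks. Of these, $O(n^{2+C\delta}/b+bn^{1+C\delta})$ have $\chi\ne0$, and each contributes $O_\prec(n^{-2})$. Since $b\le n^{1/4}$ and $\delta$ is arbitrarily small, the lemma follows. ∎

### C.4. Effect of approximation and regularization

After modifying $\breve Z$ on an event of vanishing probability, we may assume $\|\breve Z-Z\|\le n^{-1}\log n$. By Lemma B.3, $\breve G=(\breve Z\breve Z^T)^{-1}$ exists w.o.p. The resolvent identity gives
$$\|\breve G-G\|\prec n^{-5/2},\qquad \|\breve G\breve Z-GZ\|\prec n^{-2},\qquad \|\breve R-R\|\prec n^{-3/2}.$$
In particular, $\|(\breve R-R)^{\rm off}\|\le\|\breve R-R\|_F\prec n^{-1}$. Together with (C.4), these bounds show that Lemmas C.2, C.5 and C.6 also hold for $(\breve Z,\breve G,\breve R)$.

Theorem 3.1(a) now follows from (B.4), (B.5), Lemmas C.2 and C.3, and $\operatorname{tr}\breve R=n-p$. Part (b) follows from Lemma C.4 by the method of moments, applied along subsequences on which the bounded covariances converge. ∎

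## Appendix D. Proofs of Theorems 3.2–3.5

In this appendix we write $Z,G,R$ for $\breve Z,\breve G,\breve R$. All bounds are uniform in $t$, since $\mathcal X_t$ takes at most $(n+1)^3$ values.

### D.1. An exact decomposition

Put $Q=n^{-1/2}X^T$. Let $F$ be the $n\times sM$ matrix with $j$th row $n^{-1/2}(X_j^T1\{j>B_i\})_{i\le s}$. Then
$$Y=\beta_{(1)}^TX+\Sigma_p^{1/2}(\sqrt n\,\Delta F^T+Z),\qquad \mu_t=\Delta F^T\bar Ru_t .$$
Choose a deterministic $p\times sM$ matrix $U$ with orthonormal columns whose span contains the columns of $\Delta$. Let $K=n\Delta^TG\Delta$. By polar decomposition, $\sqrt nZ^TG\Delta=LK^{1/2}$, where $L$ has orthonormal columns and
$$LL^T=Z^TGU(U^TGU)^{-1}U^TGZ .$$
Lemmas C.2 and C.3 give, for deterministic unit vectors $u$,
$$\|L^Tu\|\prec n^{-1/2},\qquad K\asymp\Delta^T\Delta\ \text{ w.o.p.},\qquad K=\Delta^T\Omega^{-1}\Delta+o_p(\|\Delta\|^2).\tag{D.1}$$

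The row space of $\sqrt n\Delta F^T+Z$ consists of the vectors $y+FK^{1/2}L^Ty$, with $y$ in the row space of $Z$. It is therefore spanned by the columns of $L+FK^{1/2}$ and by the part of the row space of $Z$ orthogonal to $L$. The orthogonal complement of that part has projector $R^+=R+LL^T$. Consequently
$$I_n-H=R+LL^T-\Pi,\tag{D.2}$$
where $\Pi$ projects onto the columns of $R^+J$ and $J=[Q,\ L+FK^{1/2}]$. Under $H_0$ we take $s=0$, so that $L$ and $F$ are absent.

The matrix $LL^T-\Pi$ has bounded nuclear norm, whatever the size of $\Delta$. For regular $u,v$ we have $|u^TA^{\rm band}v|\le Cbn^{-1}\|A\|_*$. Since $H^{\rm off}=\widehat R-(I_n-H)$, it follows that
$$u^T\widehat Rv=u^TR^+v-u^TR^{\rm off}v+O_\prec(b/n),\qquad u^TH^{\rm off}v=u^T\Pi v-u^TR^{\rm off}v+O_\prec(b/n).\tag{D.3}$$
By Lemma C.2, both $u^T\widehat Rv$ and $u^TR^+v$ equal $u^T\bar Rv+O_\prec(n^{-1/2})$.

By C4 and (B.5), $n^{-1}\mathcal X_t\bar R\mathcal X_t^T\asymp I_{2M}$. Hence $u_t$ is regular and $\|u_t\|\asymp1$. Moreover, $\hat u_t-u_t$ is a combination of the $2M$ regular columns of $n^{-1/2}\mathcal X_t^T$, with coefficients $O_\prec(n^{-1/2})$. Thus
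$$\sqrt n\,\hat u_t^TH^{\rm off}\hat u_t=-\sqrt n\,u_t^TR^{\rm off}u_t+\sqrt n\,\|\Pi\hat u_t\|^2+O_\prec(n^{-1/4}).\tag{D.4}$$
Since $\|\mathcal X_t-\mathcal X_{t'}\|^2\le C(n\|t-t'\|+1)$, Lemma C.5 applies to $u_t$ and to the columns of $n^{-1/2}\mathcal X_t^T$.

By construction, $n^{-1/2}\mathcal X_t\bar Ru_t=\tilde\theta$. By (B.5), $v^T\bar Ru_t=O(n^{-1/2})$ for every regular $v$ that vanishes on $(nt_1,nt_3]$. These two facts prove (3.1) and show that $Q^T\bar Ru_t=\theta-\theta+O(n^{-1/2})$. Therefore
$$\|Q^TR^+\hat u_t\|+\|L^T\hat u_t\|\prec n^{-1/2},\qquad f_t:=F^TR^+\hat u_t=F^T\bar Ru_t+O_\prec(n^{-1/2}).\tag{D.5}$$

### D.2. Proof of Theorems 3.2 and 3.3

We have $\widehat{\mathcal C}(t,t')=2\hat\tau_{I-H}(\hat u_t,\hat u_t;\hat u_{t'},\hat u_{t'})$. By (D.2), (C.4), Lemma C.6 and multilinearity,
$$\widehat{\mathcal C}(t,t')-\mathcal C_n(t,t')\prec b^{-1}+b^2n^{-1/2}.$$
This proves Theorem 3.2(a). By (C.2), $\mathcal C_n(t,t)\asymp1$.

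Now let $\sqrt n\|\Delta\|^2=O(1)$, which includes $H_0$. By (D.1) and (D.5),
$$J^TR^+J=\operatorname{diag}(Q^T\bar RQ,\ I_{sM})+O_\prec(n^{-1/4}),\qquad J^TR^+\hat u_t=\begin{pmatrix}0\\K^{1/2}f_t\end{pmatrix}+O_\prec(n^{-1/2}).$$
Since $Q^T\bar RQ\asymp I_M$,
$$\|\Pi\hat u_t\|^2=f_t^TKf_t+O_\prec(n^{-3/4})=\mu_t^T\Omega^{-1}\mu_t+o_p(n^{-1/2}).$$
Substitution into (D.4) gives
$$D(t)=-\frac{\sqrt n\,u_t^TR^{\rm off}u_t}{\mathcal C_n(t,t)^{1/2}}+\mathcal S_n(t)+o_p(1).\tag{D.6}$$

By (C.2), the functions $\mathcal C_n$, $\mathcal K_n$ and $\mathcal S_n$ are bounded. They change by at most $C(\|t-t'\|+n^{-1})^{1/2}$ when an argument moves from $t$ to $t'$. Every subsequence therefore has a further subsequence along which they converge uniformly to continuous limits $\mathcal C$, $\mathcal K$ and $\mathcal S$. It suffices to argue along such a subsequence.

Theorem 3.1(b), Lemma C.5 and (D.6) show that $D$ converges weakly to $\mathbb G+\mathcal S$, where $\mathbb G$ is continuous, centered and Gaussian with covariance $\mathcal K$. This proves Theorem 3.2(b). Since $\mathbb E\{\mathbb G_n(t)-\mathbb G_n(t')\}^2\le C(\|t-t'\|+n^{-1})$, the same chaining shows that $\mathbb G_n$ converges weakly to $\mathbb G$.

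The variable $\sup_{\mathcal A}(\mathbb G+\mathcal S)$ has no atoms. To see this, cover $\mathcal A$ by finitely many compact pieces, each containing a point $t^*$ with $\mathcal K(t,t^*)\ge1/2$ throughout the piece. Condition on the process $\mathbb G(t)-\mathcal K(t,t^*)\mathbb G(t^*)$, which is independent of $\mathbb G(t^*)$. The supremum over the piece is then strictly increasing in $\mathbb G(t^*)$, so it has no atoms.

The same argument applies to $\sup_{\mathcal A}\mathbb G$. Its support is an interval, because the support of a Gaussian measure is convex. It thus has a unique $(1-\alpha)$-quantile $q$, and $q_{n,1-\alpha}\to q$.

Finally we use Theorem 2 of Chernozhukov, Chetverikov and Kato (2015). It states that if two centered Gaussian vectors of length $n'$ have unit variances and covariances differing entrywise by at most $\epsilon$, then their maxima are at Kolmogorov distance at most
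$$C\epsilon^{1/3}\{1\vee\log(n'/\epsilon)\}^{2/3}.$$
Apply this, given the data, to $\widehat{\mathbb G}$ and $\mathbb G_n$, with $n'\le(n+1)^3$ and $\epsilon=O_p(n^{-c})$. We obtain $\hat q_{1-\alpha}\to q$ in probability, under any alternative. Theorems 3.2(c) and 3.3 follow. ∎

### D.3. Proof of Theorem 3.4

Let $t$ isolate the $i$th break. Put
$$a=(I+K)^{-1}K^{1/2}f_t,\qquad \lambda=f_t^TK(I+K)^{-1}f_t=\|a\|^2+\|K^{1/2}a\|^2.$$
The vector $w=R^+(L+FK^{1/2})a$ lies in the range of $\Pi$. It satisfies $\|w\|\le C\sqrt\lambda$ and $w^T\hat u_t\ge\lambda-\sqrt\lambda\,\|L^T\hat u_t\|$. By (D.1), (D.5) and (3.1),
$$\|\Pi\hat u_t\|\ge c\sqrt\lambda-O_\prec(n^{-1/2})\ge\frac{c'\|\Delta_i\theta\|}{(1+\|\Delta\|^2)^{1/2}}-O_\prec(n^{-1/2}).$$
Hence the second term on the right of (D.4) diverges, whereas the first is $O_p(1)$. Since $\widehat{\mathcal C}(t,t)$ and $\hat q_{1-\alpha}$ are $O_p(1)$, the theorem follows. ∎

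### D.4. Proof of Theorem 3.5

Put $r_0=B_1/n$ and $\omega=\min(1,\|\Delta\|^2)$, so that $\sqrt n\,\omega\to\infty$. For $t=(0,r,1)$, let $\Pi_r$ project onto the columns of $R^+\mathcal X_t^T$. Since $\Pi=R^+\Pi R^+$, (D.3) and Lemma C.5 give
$$\mathcal P(r)=\operatorname{tr}(\Pi_r\Pi)+O_p(n^{-1/2}).$$

Let $\Pi_Q$ project onto the columns of $R^+Q$. Its range lies in those of $\Pi$ and $\Pi_r$. The matrix $\Pi-\Pi_Q$ projects onto the columns of
$$J_1=L_1+F_1K^{1/2},\qquad L_1=(I-\Pi_Q)L,\qquad F_1=(I-\Pi_Q)R^+F .$$
By (D.1), $\|\Pi_rL_1\|\prec n^{-1/2}$ and $L_1^TL_1=I+O_\prec(n^{-1})$. Also $\Pi_{r_0}F_1=F_1$, and C4 gives $F_1^TF_1\asymp I$ w.o.p. Hence $J_1^TJ_1\asymp I+K$.

It follows that $\Xi=K^{1/2}(J_1^TJ_1)^{-1/2}$ satisfies $\|\Xi\|_F^2\asymp\omega$, and that
$$\operatorname{tr}(\Pi_r\Pi)=M+\|\Pi_rF_1\Xi\|_F^2+O_\prec\big(\sqrt{\omega/n}+n^{-1}\big).$$
Therefore, uniformly in $r$,
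$$\mathcal P(r_0)-\mathcal P(r)=\|(I-\Pi_r)R^+F\,\Xi\|_F^2+o_p(\omega).\tag{D.7}$$

Fix $\eta>0$, let $|r-r_0|\ge\eta$, and let $a\in\mathbb R^M$ be a unit vector. Then $(I-\Pi_r)R^+Fa=R^+w$, where $w=Fa-n^{-1/2}\mathcal X_t^Ta'$ and $\|a'\|\le C$. By Lemma C.2 and (B.5), $\|R^+w\|^2\ge c\|w\|^2-o_p(1)$.

One segment of $t$ contains intervals of length at least $n\min(\varepsilon,\eta)-1$ on both sides of $B_1$. On these intervals $w_j$ equals $-n^{-1/2}X_j^Ta''$ and $n^{-1/2}X_j^T(a-a'')$, respectively, for the same vector $a''$. Condition C4, with a small trimming parameter, gives
$$\|w\|^2\ge c_\eta(\|a''\|^2+\|a-a''\|^2)\ge c_\eta/2 .$$
The right side of (D.7) is thus at least $\{c'_\eta-o_p(1)\}\omega$ for all $|r-r_0|\ge\eta$. ∎

## Appendix E. Verification of the Examples

Put $r=\lceil\log^2n\rceil$. In both examples we construct an $O(r)$-dependent matrix $Z$ with $\mathbb E\|\breve Z-Z\|_F^2\le Cn^2e^{-cr}$. This gives C1, and it allows the variance bounds in C2 to be checked for $\breve Z$.

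**Example 1.** Let $w_k^{(r)}$ be the vector of conditional expectations described there, and set $z_j=\sum_{k=j-r}^j\Psi_{jk}w_k^{(r)}$. The approximation bound follows from the independence of the coordinates and $\|\Psi_{jk}\|_F^2\le p\|\Psi_{jk}\|^2$.

The coordinate pairs of $(w_k^{(r)},w_l^{(r)})$ are independent. Burkholder's inequality, applied once to the diagonal sum and twice to each triangular sum, bounds the centered $L^q$ norm of $w_k^{(r)T}Bw_l^{(r)}$ by $C_q\|B\|_F$. Taking $B=\Psi_{ik}^TA\Psi_{jl}$ and summing over $k,l$ gives the bilinear bound in C2. The linear bound needs only one application. The upper variance bound follows from $\|\mathbb E\breve z_i\breve z_j^T\|\le Ce^{-c'|i-j|}$.

**Example 2.** For $j>r$, obtain $z_j$ by restarting the recursion from $\mathbb Ey_{j-r}$ at time $j-r$ and centering the result. For $j\le r$, take $z_j=\breve z_j$. Each $z_j$, and the whole trajectory $y=(y_1,\dots,y_n)$, is a $(1-\lambda)^{-1}$-Lipschitz function of $g=(g_1,\dots,g_n)$.

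The Gaussian Poincaré inequality $\|f-\mathbb Ef\|_{L^q}\le C_q\big\|\,\|\nabla f\|\,\big\|_{L^q}$ gives the linear bound and the upper variance bound. It also gives the bilinear bound, since the gradient of $z_i^TAz_j$ has norm at most $C(\|Az_j\|+\|A^Tz_i\|)$. By contraction, $\mathbb E\|\breve z_j-z_j\|^2\le C\lambda^{2r}p$.

Finally, the Jacobian of $y$ with respect to $g$ is $(I-\mathcal D)^{-1}$, where $\|\mathcal D\|\le\lambda$. For a unit vector $w\in\mathbb R^{np}$ and $v=(I-\mathcal D)^{-1}w$, we have $2w^Tv-1=\|v\|^2-\|\mathcal Dv\|^2\ge0$. Gaussian integration by parts then gives
$$\operatorname{Var}(w^Ty)\ge\operatorname{Cov}(w^Ty,w^Tg)^2=(\mathbb Ew^Tv)^2\ge1/4. \qquad ∎$$
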